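# Factorisable Quantile Regression in Polynomial Time for Every Design and Every Signal

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $n$ observations, $p$ predictors, $m$ responses and $r$ factors, reduced-rank least squares attains the prediction rate $r(p+m)/(nm)$ whatever the design and the coefficient matrix. For conditional quantiles, tractable estimators have been known to reach this rate only under growth, boundedness or incoherence conditions. We show that none of these conditions is needed. We construct a randomized polynomial-time estimator whose truncated squared error is at most $(p+m)/(nm)$ times a polynomial in $r$ and $\log(n+m)$. For bounded densities, this error is equivalent to the mean squared error of the coverage probabilities. The design and the low-rank coefficient matrix are arbitrary, and the responses need no moments. For a fixed number of factors the rate is minimax up to logarithms. The nuclear norm estimator does not share this property: with one factor and bounded noise, it can miss almost all of the quantiles.

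KEY WORDS: Factor model; Matrix scaling; Minimax rate; Multivariate quantile regression; Polynomial-time estimation.

## 1. Introduction

When many responses are observed together, such as the returns of several hundred firms or the temperatures at a network of stations, their conditional quantiles are often driven by a few factors. Chao et al. (2016) formalize this in a model whose factors may change with the quantile level $\tau$. Let $Y\in\mathbb R^{n\times m}$ contain the responses and let $X\in\mathbb R^{n\times p}$ be the design. The conditional $\tau$-quantile of $Y_{ij}$ is the $(i,j)$ entry of

$$\Theta=X\Gamma,\qquad \operatorname{rank}(\Gamma)\le r. \tag{1.1}$$

The choice $X=I_n$ gives the quantile factor model with latent factors (Chen et al.; 2021). With the check function $\rho_\tau$ of Koenker and Bassett (1978), Chao et al. (2016) estimate $\Gamma$ by

$$\widehat\Gamma\in\arg\min_G\ \sum_{i,j}\rho_\tau\big(Y_{ij}-(XG)_{ij}\big)+\lambda\|G\|_*, \tag{1.2}$$

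and they analyze the computational cost and the statistical error together.

The benchmark for such a method is reduced-rank least squares. It is computable in polynomial time, its prediction error under Gaussian noise is of order $r(p+m)/(nm)$, and this holds with no condition on $X$ or on the size of $\Gamma$ (Bunea et al.; 2011). This paper asks whether quantiles admit an estimator with all three properties.

Existing results each give up at least one of them. The bound for (1.2) needs a regular design and a growth condition, which in effect confines it to $n\gtrsim r(p+m)$; see Remark 3.9. Belloni et al. (2023) impose a condition of the same kind. Other convex methods constrain the entries of $\Theta$, and their bounds deteriorate with the largest entry (Elsener and van de Geer; 2018; Alquier et al.; 2019; Feng; 2019). For $X=I_n$, $m=n$ and symmetric noise of unit scale, d'Orsi et al. (2021) obtain the mean squared error $r(1+\max|\Theta_{ij}|)^2/n$. Candès et al. (2011) assume incoherent singular vectors, Shen et al. (2022) use a random design and a warm start, and Chen et al. (2021) need the global solution of a nonconvex problem over a compact set. The closest result without structural conditions is due to Kelner et al. (2023). They complete an arbitrary low-rank matrix on 99% of its rows and columns, but their error scales with the Frobenius norm of the noise, which a quantile restriction does not control.

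We answer the question affirmatively, up to logarithms and powers of $r$. Let $\sigma$ be the scale of the noise near the quantile, and measure the error by

$$\mathcal L(\widehat\Theta)=\frac1{nm}\sum_{i,j}\min\Big\{\frac{(\widehat\Theta_{ij}-\Theta_{ij})^2}{\sigma^2},\,1\Big\}. \tag{1.3}$$

For bounded densities this is equivalent to the mean squared error of the coverage probabilities, and the truncation cannot be dropped (Remark 3.8). Our main result, Theorem 3.6, gives a polynomial-time estimator with

$$\mathcal L(\widehat\Theta)\le \operatorname{poly}\big(r,\log(n+m)\big)\,\frac{p+m}{nm}$$

for every $X$ and every $\Gamma$ of rank at most $r$. A new estimator is needed for this. Theorem A.1 exhibits a rank-one model in which (1.2), at the usual penalty level, misses $15/16$ of the quantiles for arbitrarily large $n$.

The difficulty is that the check loss grows only linearly. A few large errors can dominate the nuclear norm while being too few to detect, and they then mask all other errors. We use two devices, both resting on a structural result about the large entries of low-rank matrices (Lemmas 3.2 and 3.3). On rows of small leverage, we recentre a nuclear-plus-$\ell_1$ penalty repeatedly and show that this is a contraction. On the other rows, we learn a scale for each row and column, and a potential function shows that mistakes in these scales do not accumulate.

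Several ingredients are borrowed. Lemma 2.1 is an algorithmic form of the reweighting of Cohen et al. (2015). Lemma 2.2 is the column selection method of Chierichetti et al. (2017) and Song et al. (2019), and Lemma 2.3 adapts the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). The penalty (2.1) is the objective of Candès et al. (2011). Lemma 3.2 is in the spirit of Forster (2002) and of the observation of Kelner et al. (2023) that rare large entries of a low-rank matrix lie in few rows and columns. Rescaling after a failed test is familiar from Dunagan and Vempala (2008), and Wang et al. (2014) reweight rows for coherent matrix completion.

Our contribution is theoretical. The exponents are large, the error is measured at the design points, and we make no claim about practical performance.

Section 2 constructs the estimator and Section 3 states its properties. The appendix treats the estimator (1.2). The proofs are in the supplementary material.

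*Notations.* Put $N=n+m$ and $\ell=\lceil\log_2N\rceil$, and let $1\le r\le n\wedge m$. We write $\|D\|$, $\|D\|_*$ and $\|D\|_F$ for the spectral, nuclear and Frobenius norms, $\|D\|_1$ and $\|D\|_\infty$ for the entrywise norms, and $\circ$ for the entrywise product. A *line* is a row or a column. A *block* is the product of any set of rows and any set of columns. Let $\psi_\tau(u)=\tau-\mathbf 1\{u\le0\}$ and $\rho_\tau(u)=u\psi_\tau(u)$. With the Huber function $h(z)=\int_0^{|z|}(t\wedge1)\,dt$, define

$$\mathcal H(D)=\sum_{i,j}h(D_{ij}),\qquad \mathcal T(D)=\sum_{i,j}(D_{ij}^2\wedge1).$$

We will use $\mathcal T\le2\mathcal H$, $|z|-1/2\le h(z)\le|z|$ and $h(z_1+\dots+z_k)\le k\sum_ih(z_i)$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

## 2. Computation

Section 2.1 divides the rows into two groups, using the design only. Sections 2.2 and 2.3 give an algorithm for each group, and Section 2.4 lists the tuning constants. The inputs are $X$, $Y$, $\tau$, $r$, and the constants $\sigma,\alpha$ of Assumption (A3) below. After dividing $Y$ by $\sigma$, we take $\sigma=1$ from now on.

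The inputs other than $Y$ are rational, and the responses are read by comparison with rational numbers. *Polynomial time* means a number of bit operations polynomial in $m$, the bit length of the rational inputs, and $\log(2+\|Y\|_\infty+\|\Theta\|_\infty)$. In both algorithms, "minimize" means minimize within additive error 1.

### 2.1. Separating the Rows of High Leverage

The leverage scores of a matrix are the diagonal entries of the orthogonal projector onto its column space.

**Lemma 2.1.** *For $0<\eta\le1$ one can compute in polynomial time weights $v\in[0,1]^n$ such that all leverage scores of $\operatorname{diag}(v)X$ are at most $\eta$, and at most $12p/\eta$ weights differ from 1. If $X$ already has this leverage bound, all weights equal 1.*

See Section S.1.1 for a proof. Rows with $v_i=1$ are estimated by Algorithm 1, and the others by the procedure of Section 2.3. The combined output is our estimator $\widehat\Theta$.

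### 2.2. Rows of Low Leverage

Let $\mathcal V$ be the space of $n\times m$ matrices whose columns lie in the column space of $\operatorname{diag}(v)X$. Put $Y^v=\operatorname{diag}(v)Y$ and $\Theta^v=\operatorname{diag}(v)\Theta$. We penalize with the norm

$$\|D\|_\diamond=\min_L\big\{\lambda_0\|L\|_*+\mu\|D-L\|_1\big\}. \tag{2.1}$$

Small leverage allows a small $\mu$, so that isolated large errors are cheap to correct. Between two fits we return to low rank as follows.

**Lemma 2.2.** *A randomized polynomial-time procedure maps $A\in\mathbb R^{n\times m}$ to a matrix $S$ of rank at most $8r\ell$, whose columns are linear combinations of those of $A$. For any fixed $M$ of rank at most $r$, with probability at least $1-N^{-5}$,*

$$\mathcal H(S-M)\le160\,r^2\ell\,\{\mathcal H(A-M)+1\}.$$

See Section S.1.2 for a proof.

> **Algorithm 1: Recentred quantile regression**
>
> **Initialization:** let $A_0$ minimize $\sum\rho_\tau(Y^v_{ij}-A_{ij})$ over $A\in\mathcal V$.
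>
> **for** $t=0,\dots,2\ell-1$ **do**
> 1. Obtain $S_t$ from $A_t$ by Lemma 2.2.
> 2. Let $A_{t+1}$ minimize $\sum\rho_\tau(Y^v_{ij}-A_{ij})+\|A-S_t\|_\diamond$ over $A\in\mathcal V$.
>
> **Output:** $A_{2\ell}$.

### 2.3. Rows of High Leverage

Here we ignore the design and work on square blocks. On an $s\times s$ block we maintain an estimate $S$ of rank at most $r$, and a counter $x_i\ge0$ or $y_j\ge0$ for each line. Their current values define scales and rescaled residuals

$$w_{ij}=2^{\lceil x_i\rceil+\lceil y_j\rceil},\qquad R_{ij}=(Y_{ij}-S_{ij})/w_{ij}.$$

Dividing by $w$ preserves both ranks and quantile restrictions. To find out whether the scales are too small, we use the concave function

$$T(Z)=\sum_{i,j}g_{ij}(Z_{ij})-\lambda_s\|Z\|_*,\qquad g_{ij}(z)=\min\{z\psi_\tau(R_{ij}-5),\ z\psi_\tau(R_{ij}+5)\}. \tag{2.2}$$

A failure to reduce the rank will serve as a second kind of evidence. Put $\theta=1/\{256(r+1)^2\}$.

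**Lemma 2.3.** *Given a rational $s\times s$ matrix $M$, one can find in polynomial time one of the following.*

*(i) A matrix $M'$ of rank at most $r$ with $\|M-M'\|_\infty\le1/32$, whose bit length is polynomial in $s$ and $\log(2+\|M\|_\infty)$.*

*(ii) An $(r+1)\times(r+1)$ block on which every matrix of rank at most $r$ differs from $M$ by at least $2\theta$ in some entry.*

See Section S.1.3 for a proof.

> **Algorithm 2: Rescaled quantile regression**
>
> **Input:** an $s\times s$ block of $Y$ and an integer $k<s$.
> **Initialization:** $S=0$, $x=y=0$.
>
> 1. *Test.* Either find $Z$ with $\|Z\|_\infty\le1$ and $T(Z)>0$, or verify that $T\le1$ on this cube. In the first case, add $\sum_j|Z_{ij}|/\|Z\|_1$ to each $x_i$ and $\sum_i|Z_{ij}|/\|Z\|_1$ to each $y_j$, and repeat Step 1.
> 2. *Fit.* Let $\widehat D$ minimize $\sum\rho_\tau(R_{ij}-D_{ij})+\lambda_s\|D\|_*$ over $\|D\|_\infty\le B$. Let $\bar D$ minimize $\|D-\widehat D\|_F$ over $\operatorname{rank}(D)\le8r\ell$. Set $A=S+w\circ\bar D$.
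> 3. *Stop.* If at most $k$ counters are $\ge1$, flag $k$ rows and $k$ columns that include all such lines, and **output** $A$ on the unflagged block.
> 4. *Reduce.* Apply Lemma 2.3 to $M=(A_{ij}/w_{ij})$. In case (ii), add 1 to the $2(r+1)$ counters of that block and repeat Step 4. In case (i), set $S=w\circ M'$.
> 5. *Shrink.* Subtract 1 from every counter that is $\ge1$, and go to Step 1.

Suppose there are $n_1\ge1$ rows to estimate. Let $s$ be the largest power of two not exceeding $n_1\wedge m$. Cover the $n_1\times m$ submatrix by $\lceil n_1/s\rceil\lceil m/s\rceil$ squares of side $s$, resolving overlaps arbitrarily, and treat each square recursively.

- If its side satisfies $s\le16\Lambda$, output zero on it.
- Otherwise, run Algorithm 2 with the power of two $k\in[\sqrt{\Lambda s},2\sqrt{\Lambda s})$. Divide the entries on flagged lines into $2s/k-1$ squares of side $k$, and treat these in the same way.

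### 2.4. Tuning

Fix a large absolute constant $C_0$, and then a small $c_1$ and a large $C_1$. Up to rounding, we take

$$\eta=\frac{c_1\alpha^2}{r^6\ell^7},\quad \lambda_0=C_0\sqrt{(p+m)\ell},\quad \mu=C_0\sqrt{\eta\ell},\quad \lambda_s=C_0\sqrt{s\ell},\quad B=\frac{24r}{\alpha},\quad \Lambda=\frac{C_1r^{11}\ell^5}{\alpha^8}.$$

None of these depends on the size of $\Gamma$ or the conditioning of $X$.

## 3. Oracle Properties

Section 3.1 gives the assumptions and preliminary results. The main result is Theorem 3.6 in Section 3.2.

### 3.1. Assumptions and Preliminary Results

The design is fixed or conditioned upon. Let $E=Y-\Theta$.

**(A1)** (Sampling setting) The entries of $Y$ are independent.

**(A2)** (Factor structure) $\Theta=X\Gamma$ with $\operatorname{rank}(\Gamma)\le r$.

**(A3)** (Mass near the quantile) There are $\sigma,\alpha>0$ such that, for all $i,j$ and $0<t\le1$,

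$$\mathrm P(E_{ij}\le\sigma t)\ge\tau+\alpha t,\qquad \mathrm P(E_{ij}\le-\sigma t)\le\tau-\alpha t.$$

Some independence across tasks is needed for the rate, since $m$ copies of one task carry no more information than one. Assumption (A3) is weaker than the density condition of Chao et al. (2016). If the densities are at least $\underline f$ at the quantile and have slope at most $\bar f'$, it holds with $\sigma=\underline f/(2\bar f')$ and $\alpha=\sigma\underline f/2$. The errors may be asymmetric, have atoms and have different distributions. Note that $\alpha\le\tau\wedge(1-\tau)$, and recall that we take $\sigma=1$.

Define

$$\phi_{ij}(z)=\int_0^z(\mathbf 1\{E_{ij}\le t\}-\tau)\,dt,\qquad \chi_{ij}(z)=z\big(\mathbf 1\{E_{ij}\le\operatorname{sign}z\}-\tau\big).$$

Comparing integrands shows that

$$\rho_\tau(cE_{ij}-z)-\rho_\tau(cE_{ij})=\int_0^z(\mathbf 1\{cE_{ij}\le t\}-\tau)\,dt\ \ge\ \phi_{ij}(z)\qquad\text{for all }c\in[0,1]. \tag{3.1}$$

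Because of this monotonicity, a single event controls all data-dependent rescalings.

**Lemma 3.1.** *Under (A1) and (A3), the following hold together with probability at least $1-N^{-2}$. For all $D\in\mathcal V$,*

$$\sum\phi_{ij}(D_{ij})\ge\alpha\mathcal H(D)-\|D\|_\diamond-1. \tag{3.2}$$

*For every $s$, every $s\times s$ block and every matrix $D$ on that block,*

$$\sum\phi_{ij}(D_{ij})\ge\alpha\mathcal H(D)-\lambda_s\|D\|_*-1,\qquad \sum\chi_{ij}(D_{ij})\ge\alpha\|D\|_1-\lambda_s\|D\|_*. \tag{3.3}$$

The next two lemmas are deterministic. The first says that the large entries of a low-rank matrix are either covered by few lines, or witnessed by a bounded low-rank matrix with the same signs and large mass.

**Lemma 3.2.** *Let $M$ be an $a\times b$ matrix of rank at most $d$. There are $\delta=\delta(M)\in[0,1]$, numbers $\omega_{ij}\in[0,1]$ with sum $\delta^2ab$, and a matrix $Z$ of rank at most $d$, such that*

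*(i) at most $\delta a$ rows and $\delta b$ columns cover all entries with $|M_{ij}|>1$;*

*(ii) $Z_{ij}M_{ij}\ge0$ and $|Z_{ij}|\le\omega_{ij}(|M_{ij}|\wedge1)$;*

*(iii) $\delta^2ab\le d\,\{\|Z\|_1\wedge\mathcal T(M)\}$.*

**Lemma 3.3.** *Let $M$ have rank at most $d$ and at most $N^2$ entries, and let $V\ge1$. Suppose that $\delta(M')^2ab\le V$ for all $a,b$ and every $a\times b$ submatrix $M'$. Then setting at most $8V\ell$ entries of $M$ to zero gives a matrix $M^0$ with $\|M^0\|_\infty\le1$ and $\operatorname{rank}(M^0)\le4d\ell$.*

See Sections S.2.1–S.2.3 for the proofs.

### 3.2. Oracle Properties of $\widehat\Theta$

In the next two theorems, (A1)–(A3) hold and we work on the event of Lemma 3.1.

**Theorem 3.4** (Low leverage). *With probability at least $1-N^{-2}$ over its internal randomization, Algorithm 1 runs in polynomial time and*

$$\mathcal H(A_{2\ell}-\Theta^v)\le Cr^3\ell^4\alpha^{-2}(p+m).$$

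**Theorem 3.5** (No design). *For any set of $n_1$ rows, the procedure of Section 2.3 stops in polynomial time, and its output on these rows satisfies*

$$\mathcal T(\widehat\Theta-\Theta)\le Cr^{11}\ell^6\alpha^{-8}(n_1+m).$$

See Sections S.2.4–S.2.6 for the proofs. Lemma 2.1 gives $n_1\le12p/\eta$, and $\Theta^v$ agrees with $\Theta$ on the other rows. Adding the two bounds proves the main result.

**Theorem 3.6.** *Assume (A1)–(A3). For every design $X$, with probability at least $1-2N^{-2}$, the estimator $\widehat\Theta$ is computed in polynomial time and*

$$\mathcal L(\widehat\Theta)\le C\,\frac{r^{17}\ell^{13}}{\alpha^{10}}\cdot\frac{p+m}{nm}. \tag{3.4}$$

The constant is absolute, and $p$ may be replaced by $\operatorname{rank}(X)$. The size of $\Gamma$ affects only the running time, and only through its logarithm. Each level $\tau$ is treated separately, so the factors may vary freely with $\tau$.

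**Remark 3.7** (Optimality). The standard lower bound applies to $\mathcal L$. Let $r\le p\wedge m$ and $p\le n$, and let the columns of $X$ indicate $p$ disjoint groups of rows. Take unit Gaussian errors shifted to have $\tau$-quantile zero, so that $\alpha$ depends only on $\tau$. Merging the row groups into $r$ classes divides the matrix into $rm$ cells. Merging the tasks into $r$ classes instead gives $rp$ cells. On a cell with $g$ entries, let $\Theta$ equal $\pm g^{-1/2}$ with an independent random sign. The rank is at most $r$. Any guess of a sign fails with probability at least $\mathrm P\{\mathcal N(0,1)>1\}>0.15$, at a cost of at least $1/g$ per entry. Hence the minimax risk is at least $0.15\,r(p\vee m)/(nm)$. We do not know the best powers of $r$, $\ell$ and $1/\alpha$ attainable in polynomial time.

**Remark 3.8** (Comment on $\mathcal L$). Let $F_{ij}$ be the distribution function of $Y_{ij}$. If the densities are at most $\bar f$, then

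$$\alpha^2\mathcal L(\widehat\Theta)\le\frac1{nm}\sum\{F_{ij}(\widehat\Theta_{ij})-\tau\}^2\le(1\vee\sigma\bar f)^2\mathcal L(\widehat\Theta).$$

Without truncation, no bound of the form (3.4) is possible. Take $X=I_n$, $\tau=1/2$, and $\Theta$ zero except for $\Theta_{11}\in\{0,M\}$ with $M>1$. Let $Y_{11}$ be uniform on $\Theta_{11}+[-1,1]$ with probability $1/2$, and equal to $\pm2M$ with probability $1/4$ each. Then (A3) holds with $\alpha=1/4$. In one of the two models, any estimator errs by at least $M/2$ with probability at least $1/4$.

**Remark 3.9** (The growth condition). The proof of Lemma S.3.2 of Chao et al. (2016) needs $\sqrt m\,\|\Delta\|_{L_2(P_X)}\le4\nu_\tau$, in their notation; the factor $\sqrt m$ is missing from its statement. Their cone contains matrices with a single nonzero column, so $\nu_\tau\le3\underline f/(8\bar f')$ by Jensen's inequality. For fixed density constants, their argument therefore requires $n\gtrsim r(p+m)$.

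**Remark 3.10** (Factors and loadings). Applying Lemma 2.2 to $A_{2\ell}$ gives a matrix $\operatorname{diag}(v)X\widetilde\Gamma$ with $\operatorname{rank}(\widetilde\Gamma)\le8r\ell$. It obeys the bound of Theorem 3.4 with an extra factor $r^2\ell$. If all leverage scores of $X$ are at most $\eta$, this factorized estimator covers every row, and the bound is for the untruncated Huber loss. On rows of high leverage, $\widehat\Theta$ has low rank only block by block.

## APPENDIX: Inconsistency of the Exact Optimizer $\widehat\Gamma$

**Theorem A.1.** *Let $\tau=1/2$, let $2\le k\le n$ be powers of two, and take $m=p=n$, $X=I_n$ and $\lambda=\sqrt{kn}/2$. There is a matrix $\Theta$ of rank one such that, whenever $\|Y-\Theta\|_\infty\le1$, every minimizer in (1.2) has $\mathcal L(\widehat\Gamma)\ge1-1/k$.*

See Section S.3 for a proof. Uniform errors on $[-1,1]$ satisfy (A3), so here $\mathcal L(\widehat\Theta)=O(\ell^{13}/n)$. The pivotal tuning rule of Chao et al. (2016) gives $\lambda\sim2\sqrt n$, which corresponds to $k=16$. The entries of $\Theta$ in this example span many orders of magnitude.

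## References

Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions, *The Annals of Statistics* **47**: 2117–2144.

Belloni, A., Chen, M., Madrid Padilla, O. H. and Wang, Z. (2023). High-dimensional latent panel quantile regression with an application to asset pricing, *The Annals of Statistics* **51**: 96–121.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices, *The Annals of Statistics* **39**: 1282–1309.

Candès, E. J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis?, *Journal of the ACM* **58**(3).

Chao, S.-K., Härdle, W. K. and Yuan, M. (2016). Factorisable multi-task quantile regression, SFB 649 Discussion Paper 2016-057. Revised version: arXiv:1507.03833.

Chen, L., Dolado, J. J. and Gonzalo, J. (2021). Quantile factor models, *Econometrica* **89**: 875–910.

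Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R. and Woodruff, D. P. (2017). Algorithms for $\ell_p$ low-rank approximation, *ICML*.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation, *ITCS*.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021). Consistent estimation for PCA and sparse regression with oblivious outliers, arXiv:2111.02966.

Dunagan, J. and Vempala, S. (2008). A simple polynomial-time rescaling algorithm for solving linear programs, *Mathematical Programming* **114**: 101–114.

Elsener, A. and van de Geer, S. (2018). Robust low-rank matrix estimation, *The Annals of Statistics* **46**: 3481–3509.

Feng, J. (2019). Regularized quantile regression with interactive fixed effects, arXiv:1911.00166.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity, *Journal of Computer and System Sciences* **65**: 612–625.

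Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices, *Contemporary Mathematics* **280**: 47–51.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*, Springer.

Kelner, J. A., Li, J., Liu, A., Sidford, A. and Tian, K. (2023). Matrix completion in almost-verification time, arXiv:2308.03661.

Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica* **46**: 33–50.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*, Springer.

Shen, Y., Li, J., Cai, J.-F. and Xia, D. (2022). Computationally efficient and statistically optimal robust low-rank matrix and tensor estimation, arXiv:2203.00953.

Song, Z., Woodruff, D. P. and Zhong, P. (2019). Towards a zero-one law for column subset selection, *NeurIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press.

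Wang, S., Zhang, T. and Zhang, Z. (2014). Adjusting leverage scores by row weighting: A practical approach to coherent matrix completion, arXiv:1412.7938.

---

# SUPPLEMENTARY MATERIAL

Section S.1 proves the lemmas of Section 2, Section S.2 the results of Section 3, and Section S.3 the theorem in the appendix. Section S.4 states two standard facts.

## S.1: Proofs for the Computational Lemmas

### S.1.1. Proof of Lemma 2.1

If $X$ has the required leverage bound, take $v\equiv1$. If it does not and $n\le12p/\eta$, take $v=0$.

Otherwise choose an integer $b\ge1$ such that $2^{-b}\|X\|$ is at most $\sqrt{\eta/(8p)}$ times every nonzero singular value of every row submatrix of $X$. Since $X$ is rational, a polynomially large $b$ suffices. Start from $v\equiv1$. While some row has leverage above $\eta$, halve its weight. Whenever the positive weights split into an upper and a lower class separated by a factor of at least $2^b$, set the lower class to zero.

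The leverage of row $i$ is $\sup_\gamma(v_iX_i^\top\gamma)^2/\|\operatorname{diag}(v)X\gamma\|_2^2$. It falls by at most a factor 4 when $v_i$ is halved, and it does not fall when other weights decrease. So every row with $0<v_i<1$ has leverage at least $\eta/4$. Leverage scores sum to the rank, so there are at most $4p/\eta$ such rows.

Suppose a lower class of $t\ge1$ rows is set to zero, and the rank drops from $d+c$ to $d$. The vectors $\operatorname{diag}(v)X\gamma$, with $\gamma$ in the span of the upper rows, form a $d$-dimensional subspace of the old column space. By the choice of $b$, each unit vector in it has squared norm at most $\eta/(8p)$ on the lower rows. Extending an orthonormal basis of this subspace shows that the lower rows had total leverage at most $\eta/8+c$. Hence $t\eta/4\le\eta/8+c$, which gives $t\le8c/\eta$. At most $8p/\eta$ rows are therefore ever set to zero.

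Thus at most $12p/\eta<n$ weights change, and some weight stays equal to 1. Positive weights are then at least $2^{-nb}$, so there are $O(n^2b)$ halvings. □

### S.1.2. Proof of Lemma 2.2

Suppose $m'$ columns remain to be fitted. If $m'\le2r$, copy them from $A$ to $S$. Otherwise draw a uniform set $J$ of $2r$ remaining columns. For each remaining $j$, solve

$$\min_{\|c\|_\infty\le1}\mathcal H(A_{*j}-A_{*J}c)$$

within $1/m$. The cost of $J$ is the sum of the $\lceil m'/4\rceil$ smallest values. Among $C\ell$ independent draws, keep the cheapest, enter its $\lceil m'/4\rceil$ fits in $S$, and remove those columns. There are at most $3\ell$ rounds, so $\operatorname{rank}(S)\le2r(3\ell+1)\le8r\ell$.

Let $e_j=\mathcal H(A_{*j}-M_{*j})$ and $e=\sum_je_j$. Call $j$ *covered* if $M_{*j}$ is a combination of at most $r$ columns of $M_{*J}$ with coefficients in $[-1,1]$. Among any $2r+1$ columns of $M$, those outside a basis of maximal volume are covered by that basis, by Cramer's rule. By symmetry, the expected fraction of covered columns is at least $1/2$. So this fraction is at least $1/4$ with probability at least $1/3$.

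By Markov's inequality, $\sum_{l\in J}e_l\le12re/m'$ with probability at least $5/6$. For a covered $j$, the minimum above is at most $(r+1)(e_j+\sum_{l\in J}e_l)$. Hence, with probability at least $1/6$, a draw has cost at most $(r+1)(12r+1)e\le26r^2e$, apart from the optimization error.

With probability at least $1-N^{-5}$, every round contains such a draw. Then $\mathcal H(S-A)\le78r^2\ell e+1$, and $\mathcal H(S-M)\le2\mathcal H(S-A)+2e$ gives the claim. □

### S.1.3. Proof of Lemma 2.3

Maintain an invertible submatrix $M_{IJ}$ of size at most $r$, initially empty, and let $M''=M_{*J}M_{IJ}^{-1}M_{I*}$. If $\|M-M''\|_\infty\le1/64$, round the two factors $M_{*J}$ and $M_{IJ}^{-1}M_{I*}$ so that their product changes by at most $1/64$, and return it.

Otherwise adjoin the row and column of an entry where $|M-M''|>1/64$. By the Schur complement formula, this multiplies $|\det M_{IJ}|$ by more than $1/64$. Suppose the size is now $r+1$. If $\|M_{IJ}^{-1}\|_\infty\le128$, return the block $I\times J$. If not, the cofactor formula gives a row and a column whose deletion multiplies $|\det M_{IJ}|$ by more than 128. Delete them and continue.

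The quantity $64^{|I|}|\det M_{IJ}|$ starts at 1, never decreases, and doubles at each deletion. It is at most $\{1+64(r+1)\|M\|_\infty\}^{r+1}$, so there are polynomially many steps. Also $|\det M_{IJ}|\ge64^{-r}$ in case (i), which bounds the two factors and hence the bit length after rounding.

In case (ii), suppose $M_{IJ}-G$ is singular. Then $1\le\|M_{IJ}^{-1}\|\|G\|\le128(r+1)^2\|G\|_\infty$, so $\|G\|_\infty\ge2\theta$. □

## S.2: Proofs for the Oracle Properties

### S.2.1. Proof of Lemma 3.1

We treat two kinds of normed space together. The first is $\mathcal V$ with $\nu=\|\cdot\|_\diamond$, for which we put $u=10\ell$. The second is the space of matrices on an $s\times s$ block with $\nu=\lambda_s\|\cdot\|_*$, for which we put $u=10s\ell$. Let $\varepsilon$ be a Rademacher matrix and $U=\sup_{\nu(D)\le1}\langle\varepsilon,D\rangle$.

Let $\Pi$ project onto the column space of $\operatorname{diag}(v)X$. For $D\in\mathcal V$ we have $\langle\varepsilon,D\rangle=\langle\Pi\varepsilon,D\rangle$, so in the first case

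$$U\le\|\Pi\varepsilon\|/\lambda_0+\|\Pi\varepsilon\|_\infty/\mu.$$

In the second case $U=\|\varepsilon\|/\lambda_s$. In both cases Lemma S.4.2 gives $\|U\|_{L_u}\le1/32$ when $C_0$ is large.

Let $\varphi$ stand for $\phi$ or $\chi$. The functions $\varphi_{ij}$ are independent, 1-Lipschitz, and vanish at zero. By Lemma S.4.1 and Markov's inequality,

$$\sup_{\nu(D)\le\varrho}\Big|\sum(\varphi_{ij}-\mathsf E\varphi_{ij})(D_{ij})\Big|\le\varrho/4$$

except with probability $2^{-u}$. Use this for $\phi$ with $\varrho=1,2,4,\dots,4^\ell$, and for $\chi$ with $\varrho=1$. This makes at most $N^3$ events per space, and there are at most $N^{2s}$ blocks of side $s$. The total failure probability is at most $N^{-7}+\sum_{s\ge1}N^{3-8s}\le N^{-2}$.

By (A3), $\mathsf E\phi_{ij}(z)\ge\alpha h(z)$ and $\mathsf E\chi_{ij}(z)\ge\alpha|z|$. The claim for $\chi$ follows by positive homogeneity. The claim for $\phi$ follows when $\nu(D)\le4^\ell$, by taking the smallest admissible $\varrho$.

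Finally, let $\nu(D)=4^\ell t$ with $t>1$. Convexity of $\phi_{ij}$ and the inequality $t\,h(z/t)\ge h(z)-t/2$ give

$$\sum\phi_{ij}(D_{ij})\ge t\sum\phi_{ij}(D_{ij}/t)\ge\alpha\mathcal H(D)-\frac{tnm}2-\frac{4^\ell t}4\ge\alpha\mathcal H(D)-\nu(D).\qquad\square$$

### S.2.2. Proof of Lemma 3.2

Let $\mathcal E=\{(i,j):|M_{ij}|>1\}$. Maximize $\sum_{\mathcal E}\pi_{ij}\log|M_{ij}|$ over $\pi\ge0$ supported on $\mathcal E$, with row sums $\pi_{i+}\le1/a$ and column sums $\pi_{+j}\le1/b$. Let $\delta$ be the total mass of a maximizer.

Every entry of $\mathcal E$ lies in a line whose constraint is tight, since otherwise $\pi_{ij}$ could be increased. At most $\delta a$ rows and $\delta b$ columns are tight. This proves (i).

By linear programming duality there are $\xi_i,\zeta_j\ge0$ with $\xi_i+\zeta_j\ge\log|M_{ij}|$ on $\mathcal E$, and with equality where $\pi_{ij}>0$. Put $G_{ij}=e^{-\xi_i-\zeta_j}M_{ij}$. Then $G$ has rank at most $d$, $|G_{ij}|\le|M_{ij}|\wedge1$ everywhere, and $|G_{ij}|=1$ on the support of $\pi$. Define

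$$\omega_{ij}=ab\,\pi_{i+}\pi_{+j},\qquad Z=\omega\circ G.$$

These have the required sum and rank, and (ii) holds.

Let $\widetilde G_{ij}=\sqrt{\pi_{i+}\pi_{+j}}\,G_{ij}$ and $Q_{ij}=\pi_{ij}G_{ij}/\sqrt{\pi_{i+}\pi_{+j}}$, with $0/0=0$. For vectors $f,f'$, the Cauchy–Schwarz inequality gives

$$|f^\top Qf'|\le\sum\pi_{ij}\frac{|f_i|}{\sqrt{\pi_{i+}}}\frac{|f'_j|}{\sqrt{\pi_{+j}}}\le\|f\|_2\|f'\|_2.$$

So $\|Q\|\le1$, and $\delta=\langle Q,\widetilde G\rangle\le\|\widetilde G\|_*\le\sqrt d\,\|\widetilde G\|_F$. Therefore $\delta^2ab\le d\sum\omega_{ij}G_{ij}^2$. The last sum is at most both $\|Z\|_1$ and $\mathcal T(M)$, which proves (iii). □

### S.2.3. Proof of Lemma 3.3

Start with the whole matrix as the only *open* block. Use Lemma 3.2(i) to split each open $a\times b$ block into three: the covering rows, the covering columns within the other rows, and the remainder. The remainder has entries bounded by 1 and is declared *closed*. The other two stay open, and each has area at most $\delta ab\le\sqrt{Vab}$.

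After $t$ generations there are fewer than $2^t$ closed blocks and at most $2^t$ open ones. Each open block has area at most $V(N^2/V)^{2^{-t}}$. For $2\ell\le2^t<4\ell$ this is at most $2V$. Set the open blocks to zero. What remains is a sum of fewer than $4\ell$ matrices of rank at most $d$. □

### S.2.4. Proof of Theorem 3.4

We first show that every $n\times m$ matrix $M$ of rank at most $d$ satisfies

$$\|M\|_\diamond\le\lambda_0\sqrt{8d\ell\,\mathcal H(M)}+9d\ell\mu\,\mathcal H(M). \tag{S.1}$$

If $\mathcal H(M)\ge1/2$, apply Lemma 3.3 with $V=2d\mathcal H(M)$, which is allowed by Lemma 3.2(iii). Otherwise $\|M\|_\infty<1$, and we take $M^0=M$. In both cases $\|M^0\|_F^2\le2\mathcal H(M)$, so $\|M^0\|_*\le\sqrt{8d\ell\mathcal H(M)}$. At most $16d\ell\mathcal H(M)$ entries were set to zero, and $|z|\le h(z)+1/2$. Hence $\|M-M^0\|_1\le9d\ell\mathcal H(M)$, which proves (S.1).

Compare the objective at $A_{t+1}$ with its value at $\Theta^v\in\mathcal V$. By (3.1) and (3.2),

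$$\alpha\mathcal H(A_{t+1}-\Theta^v)\le\|A_{t+1}-\Theta^v\|_\diamond+\|\Theta^v-S_t\|_\diamond-\|A_{t+1}-S_t\|_\diamond+2\le2\|\Theta^v-S_t\|_\diamond+2.$$

Put $e_t=\mathcal H(A_t-\Theta^v)+1$, $d=9r\ell$ and $\beta=160r^2\ell$. All calls to Lemma 2.2 succeed with probability at least $1-N^{-2}$. Then $\Theta^v-S_t$ has rank at most $d$ and $\mathcal H(\Theta^v-S_t)\le\beta e_t$. For small $c_1$ we have $18d\ell\beta\mu\le\alpha/4$, so (S.1) gives

$$e_{t+1}\le\frac{2\lambda_0}\alpha\sqrt{8d\ell\beta e_t}+\frac{e_t}4+\frac3\alpha\le\frac{e_t}2+Cr^3\ell^4\alpha^{-2}(p+m).$$

For the initial fit, (3.1), (3.2) and $\|D\|_\diamond\le\mu\|D\|_1\le\mu\{\mathcal H(D)+nm/2\}$ give $e_0\le nm+5/\alpha$. After $2\ell$ halvings this contributes $O(1/\alpha)$, and the bound follows. The running time is treated in Section S.2.6. □

### S.2.5. Proof of Theorem 3.5

Consider one call of Algorithm 2, and write $\lambda=\lambda_s$. Since $N\ge s>16\Lambda$, we have $r/\alpha\le N$. Let $\Delta_{ij}=(\Theta_{ij}-S_{ij})/w_{ij}$. Then $\operatorname{rank}(\Delta)\le2r$, and $R_{ij}=\Delta_{ij}+E_{ij}/w_{ij}$ with $w_{ij}\ge1$.

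**(a) Two bounds for the test.** Dropping indices and writing $\varsigma=\operatorname{sign}z$, we have

$$g(z)+\chi(z)=z\big(\mathbf 1\{E\le\varsigma\}-\mathbf 1\{R\le5\varsigma\}\big),\qquad g(z)-\chi(-z)=z\big(\mathbf 1\{E\le-\varsigma\}-\mathbf 1\{R\le5\varsigma\}\big).$$

Both are at most $|z|$ in absolute value.

If $|\Delta|\le4$, then $E\le1$ implies $R\le5$, and $R\le-5$ implies $E\le-1$. So the first expression is nonpositive.

If $\Delta\ge6$, then $R\le5$ implies $E\le-1$. If $\Delta\le-6$, then $E\le1$ implies $R\le-5$. So the second expression is nonnegative when $|\Delta|\ge6$ and $z\Delta\ge0$.

Summing and using (3.3), we obtain

$$T(Z)\le-\alpha\|Z\|_1+\sum_{|\Delta_{ij}|>4}|Z_{ij}|\quad\text{for all }Z, \tag{S.2}$$

$$T(Z)\ge\alpha\|Z\|_1-2\lambda\|Z\|_*-\sum_{|\Delta_{ij}|<6}|Z_{ij}|\quad\text{if all }Z_{ij}\Delta_{ij}\ge0. \tag{S.3}$$

**(b) Structure of $\Delta$ after Step 1.** At this point $T\le1$ on the unit cube. Apply Lemma 3.2 with $d=2r$ to any $a\times b$ submatrix of $\Delta/B$. Extend $Z$ by zeros and put $z=\|Z\|_1$. By parts (ii) and (iii) of that lemma,

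$$\sum_{|\Delta_{ij}|<6}|Z_{ij}|\le\frac6B\,\delta^2ab\le\frac{12r}Bz=\frac\alpha2z,\qquad \|Z\|_*\le\sqrt{2r}\,\|Z\|_F\le\sqrt{2rz}.$$

Hence (S.3) gives $1\ge\alpha z/2-2\lambda\sqrt{2rz}$, which forces $z\le50r\lambda^2/\alpha^2$. It follows that

$$\delta^2ab\le V:=100r^2\lambda^2/\alpha^2.$$

By Lemma 3.3 there is a matrix $\Delta^0$ with $\|\Delta^0\|_\infty\le B$ and rank at most $q=8r\ell$, which equals $\Delta$ outside at most $8V\ell$ exceptional entries.

**(c) Accuracy of Step 2.** Let $H=\widehat D-\Delta^0$. By (3.1), on non-exceptional entries,

$$\rho_\tau(R_{ij}-\widehat D_{ij})-\rho_\tau(R_{ij}-\Delta^0_{ij})\ge\phi_{ij}(H_{ij}).$$

On exceptional entries the left side is at least $\phi_{ij}(H_{ij})-|H_{ij}|$, because the two integrands differ by at most 1. Also $h(z)\ge z^2/(4B)$ for $|z|\le2B$. Comparing the objective at $\widehat D$ and at $\Delta^0$, and using (3.3), gives

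$$\frac\alpha{4B}\|H\|_F^2\le\lambda\big(\|H\|_*+\|\Delta^0\|_*-\|\Delta^0+H\|_*\big)+\sqrt{8V\ell}\,\|H\|_F+2.$$

Write $H=H'+H''$, where $H''$ is $H$ projected on both sides onto the orthogonal complements of the column and row spaces of $\Delta^0$. Then $\|\Delta^0+H''\|_*=\|\Delta^0\|_*+\|H''\|_*$, $\operatorname{rank}(H')\le2q$ and $\|H'\|_F\le\|H\|_F$. So the bracket is at most $2\|H'\|_*\le2\sqrt{2q}\,\|H\|_F$, and $\|H\|_F^2\lesssim B^2V\ell/\alpha^2$.

Since $\operatorname{rank}(\Delta^0)\le q$, we have $\|\bar D-\Delta^0\|_F\le2\|H\|_F+1$. Adding the exceptional entries yields

$$\mathcal T(\bar D-\Delta)\le F:=Cr^4\ell^2\alpha^{-6}s. \tag{S.4}$$

If the algorithm stops at Step 3, then $w_{ij}\le4$ on the output block. Since $A-\Theta=w\circ(\bar D-\Delta)$, on that block

$$\mathcal T(A-\Theta)\le16F\le16\Lambda s. \tag{S.5}$$

**(d) The algorithm stops.** For a matrix $M$ and $c>0$, measure how far the counters fall short by

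$$\Phi_c(M)=\min\Big\{\sum\xi_i+\sum\zeta_j:\ \xi,\zeta\ge0,\ \ |\Theta_{ij}-M_{ij}|\le c\,2^{x_i+\xi_i+y_j+\zeta_j}\ \text{ for all }i,j\Big\}.$$

With $K=5r/\alpha$, define the potential

$$\Psi=\sum x_i+\sum y_j+K\Phi.$$

Here $\Phi=\Phi_1(S)$ during Step 1, and $\Phi=\Phi_\theta(A)$ from the end of Step 2 to the end of Step 4. Below, $(\xi,\zeta)$ is a minimizer before the step under discussion. Recall that $2^{x_i+y_j}\le w_{ij}\le4\cdot2^{x_i+y_j}$.

*Step 1.* An update raises the sum of the counters by 2. By (S.2), more than a fraction $\alpha$ of the mass of $|Z|$ lies on entries with $|\Delta_{ij}|>4$. Each such entry has $\xi_i+\zeta_j>2$, so $\xi_i>1$ or $\zeta_j>1$. From every $\xi_i$ or $\zeta_j$ exceeding 1, subtract the amount just added to its counter, which is at most 1. This preserves feasibility and lowers the sum by at least $\alpha$. So $\Psi$ changes by at most $2-K\alpha\le-1$.

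*Step 2.* Apply Lemma 3.2 to $4(\Delta-\bar D)/\theta$, whose rank is at most $10r\ell$. By (S.4), the entries with $|\Delta_{ij}-\bar D_{ij}|>\theta/4$ are covered by $O(\sqrt{r\ell F}/\theta)$ lines. Off these lines, $|\Theta_{ij}-A_{ij}|\le\theta\,2^{x_i+y_j}$. On them,

$$|\Theta_{ij}-A_{ij}|\le(1+4\|\bar D\|_\infty)\,2^{x_i+\xi_i+y_j+\zeta_j},\qquad\|\bar D\|_\infty\le2Bs+1.$$

Adding $\log_2\{(8Bs+5)/\theta\}=O(\ell)$ to $\xi_i$ or $\zeta_j$ on each covering line therefore gives a feasible point for $\Phi_\theta(A)$. So $\Psi$ rises by at most

$$CK\ell\sqrt{r\ell F}/\theta\lesssim\sqrt{r^{11}\ell^5\alpha^{-8}s}.$$

For large $C_1$ this rise is at most $\sqrt{\Lambda s}\le k$.

*Step 4.* In case (ii), the matrix $(\Theta_{ij}/w_{ij})$ has rank at most $r$, so some entry of the returned block has $|\Theta_{ij}-A_{ij}|\ge2\theta w_{ij}$. For this entry $\xi_i+\zeta_j\ge1$. After the counters are raised, we may replace $\xi_i$ and $\zeta_j$ by $(\xi_i-1)_+$ and $(\zeta_j-1)_+$, which lowers the sum by at least 1. So $\Psi$ changes by at most $2(r+1)-K\le-1$.

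*Step 5.* The new $S$ satisfies

$$|\Theta_{ij}-S_{ij}|\le(\theta+1/8)\,2^{x_i+\xi_i+y_j+\zeta_j}\le\tfrac14\,2^{x_i+\xi_i+y_j+\zeta_j}.$$

Step 5 lowers each $x_i+y_j$ by at most 2, so the new $\Phi_1(S)$ is at most the old $\Phi_\theta(A)$. The algorithm did not stop at Step 3, and no counter has decreased since then. Hence at least $k+1$ counters are lowered, and $\Psi$ falls by at least $k+1$.

Initially $\Psi\le\Psi_0:=Ks\log_2(1+\|\Theta\|_\infty)$, and $\Psi$ is never negative. It follows that $\Psi\le\Psi_0+k$ throughout. The updates in Steps 1 and 4 and the completed rounds number at most $\Psi_0+k$ in total.

**(e) The recursion.** By (S.5), a square of side $s$ contributes at most $16\Lambda s$ to the loss, apart from its descendants. The same is true when $s\le16\Lambda$, since it then has at most $16\Lambda s$ entries.

The sides of the initial squares sum to at most $4(n_1+m)$, and this sum at most doubles in each generation. Moreover $k/(4\Lambda)\le\sqrt{s/(4\Lambda)}$. So generation $t$ has sides at most $4\Lambda N^{2^{-t}}$, and the recursion has ended once $2^t\ge\ell$. The sides of all squares therefore sum to at most $16\ell(n_1+m)$. This bounds the number of calls, and the total loss is at most $256\Lambda\ell(n_1+m)$. □

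### S.2.6. Technical Details on the Running Time

We have shown that the number of steps is polynomial. It remains to bound the cost of each.

In Algorithm 1, the bounds on $e_t$ show that the entries of all iterates exceed $\|\Theta\|_\infty$ by at most a polynomial in $N$, $p$ and $1/\alpha$. In Algorithm 2, the bound $\Psi\le\Psi_0+k$ shows that the logarithms of all scales, and of $2+\|S\|_\infty$ and $2+\|A\|_\infty$, are polynomially bounded. By Lemma 2.3(i), the bit length of $S$ does not compound from round to round. The bit lengths of the counters grow additively.

The matrix $\bar D$ comes from an approximate singular value decomposition with rounded factors. Every other optimization problem is convex, has an efficiently computable Lipschitz objective, and can be confined to a ball whose radius has polynomial logarithm. Only inverse-polynomial additive accuracy is required; in Step 1, accuracy $1/3$ separates the two outcomes. The ellipsoid method solves such problems in polynomial time (Grötschel et al.; 1988), and the solutions can be rounded to a fixed polynomial number of bits. □

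## S.3: Proof of Theorem A.1

Let $L=n/k$, and let $H\in\{-1,1\}^{n\times L}$ consist of $L$ columns of a Hadamard matrix. Put $G=I_L\otimes\mathbf 1_k^\top$, so that $H^\top H=nI_L$ and $GG^\top=kI_L$. With $a_l=8^{-l}$ and $b_l=8^{-3l}$, define a symmetric $L\times L$ matrix $P$ by

$$P_{ll}=a_lb_l/2,\qquad P_{lj}=P_{jl}=a_lb_j\quad(l<j).$$

For $l\ne j$ we have $P_{lj}/\sqrt{P_{ll}P_{jj}}=2\cdot8^{-|j-l|}$. These ratios sum to at most $4/7$ in each row, so $P$ is positive definite.

Column $j$ of $ab^\top-P$ vanishes above the diagonal and has diagonal entry $a_jb_j/2$. Its entries below the diagonal are nonnegative and sum to at most $a_jb_j/7$. Hence for $u=Ha$, every entry of $ub^\top-HP$ is nonzero and has the sign of the corresponding entry of $H$.

Perturb $u$ slightly, keeping these signs, so that for every set $I$ of $L+1$ rows the vector $u_I$ lies outside the column space of $H_{I*}$. This is possible because only finitely many proper subspaces must be avoided. Define

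$$\Theta=M\,ub^\top G,\qquad S^*=M\,HPG,\qquad W=HG.$$

For a sufficiently large scalar $M$, two properties hold.

1. $\operatorname{sign}(Y-S^*)=W$ whenever $\|Y-\Theta\|_\infty\le1$.
2. A vector in the column space of $H$ differs from a given column of $\Theta$ by less than 1 in at most $L$ coordinates.

Since $\|W\|=\sqrt{nk}=2\lambda$, every matrix $S$ satisfies

$$\tfrac12\|Y-S\|_1+\lambda\|S\|_*\ge\tfrac12\langle W,Y-S\rangle+\tfrac12\langle W,S\rangle=\tfrac12\langle W,Y\rangle.$$

Equality holds at $S^*$, by the first property and because $\langle W,S^*\rangle=Mnk\operatorname{tr}P=2\lambda\|S^*\|_*$. Every minimizer therefore satisfies $\langle W,\widehat\Gamma\rangle=\|W\|\,\|\widehat\Gamma\|_*$. This forces its left singular vectors into the column space of $W$, which is that of $H$.

By the second property, each column of $\widehat\Gamma$ errs by at least 1 in at least $n-L$ entries. Thus $\mathcal L(\widehat\Gamma)\ge1-1/k$. □

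## S.4: Auxiliary Lemmas

Here $\varepsilon$ is a matrix of independent Rademacher variables, and $\|\cdot\|_{L_u}$ is the $L_u$ norm of a random variable, $u\ge1$.

**Lemma S.4.1** (Symmetrization and contraction; Lemma 6.3 and Theorem 4.12 of Ledoux and Talagrand (1991)). *Let $\varphi_{ij}$ be independent random 1-Lipschitz functions with $\varphi_{ij}(0)=0$. For every bounded set $\mathcal D$ of matrices,*

$$\Big\|\sup_{D\in\mathcal D}\Big|\sum(\varphi_{ij}-\mathsf E\varphi_{ij})(D_{ij})\Big|\Big\|_{L_u}\le4\,\Big\|\sup_{D\in\mathcal D}|\langle\varepsilon,D\rangle|\Big\|_{L_u}.$$

**Lemma S.4.2** (Hoeffding's inequality with a net and a union bound; Chapters 2 and 4 of Vershynin (2018)). *Let $\varepsilon$ be $a\times b$, and let $\Pi$ be an orthogonal projector on $\mathbb R^a$ with rank at most $d$ and diagonal entries at most $\eta$. Then*

$$\big\|\,\|\Pi\varepsilon\|\,\big\|_{L_u}\le C\sqrt{d+b+u},\qquad \big\|\,\|\Pi\varepsilon\|_\infty\big\|_{L_u}\le C\sqrt{\eta\{\log(ab)+u\}}.$$
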